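# The Price of Composite Hypotheses in Anomaly Search over Arbitrary Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The search for one anomalous process among $M$ can be shortened by sampling aggregates of processes that form a tree. When the tree is balanced and all aggregates are uniformly informative, not knowing the anomalous distribution costs only a constant factor in sample complexity. We remove both assumptions. The *price of composite hypotheses* is the smallest factor by which one policy can match, under every model, the best policy that knows the model. For every tree, we determine this price up to polylogarithmic factors and give a policy that attains it. We then determine the price of the worst tree. Suppose that the number of samples needed to detect the anomaly in an aggregate of size $s$ grows no faster than $s^\beta$. The worst price is polylogarithmic for $\beta\le1$, and it is $\exp\Theta(\sqrt{\log M\log\beta})$ for $\beta>1$. If it is known only that larger aggregates are less informative, the worst price is $M^{1/4}$ up to polylogarithmic factors.

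## I. Introduction

Monitoring systems often observe their processes in groups. Network flows are aggregated by address prefix, transactions by region, and sensors by subsystem. One group observation can clear many processes at once, but the anomaly is harder to see in a larger group. The groups usually have unequal sizes, and the loss caused by aggregation is rarely known in advance.

Choosing which group to observe is a problem of sequential design in the sense of Chernoff [2]. For known distributions on a complete binary tree, Wang, Cohen and Zhao [3] find the anomaly with $O(\log M)$ samples. Wolff, Gafni, Revach, Shlezinger and Cohen [1] obtain the same order when the anomalous parameter is unknown, using a policy called Hierarchical Dynamic Search (HDS). They conjecture that optimal performance remains possible on arbitrary trees.

The guarantee for HDS requires the divergence between normal and anomalous aggregates to be bounded below independently of $M$. This excludes the usual effect of aggregation. In the Poisson traffic model simulated in [1], for example, the divergence at a node with $s$ processes is of order $s^{-2}$ for large $s$. The basic question is therefore left open: how much does it cost not to know the anomalous distribution?

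We answer this question for all trees. Let $n(s)$ be the number of samples needed to detect the anomaly among $s$ aggregated processes. The largest price over trees with at most $M$ leaves is as follows, up to polylogarithmic factors.

| What is known about the nondecreasing function $n$ | Worst price |
|---|---|
| It grows at most linearly | $1$ |
| It grows at most like $s^\beta$, with $\beta>1$ | $\exp\Theta(\sqrt{\log M\log\beta})$ |
| Nothing more | $M^{1/4}$ |

The price comes from elimination. A policy that knows the model can discard a group whose samples look normal. A policy that does not know it must allow that the anomaly is present but too diluted to show. On an irregular tree, different models allow different groups to be discarded, and normal samples do not reveal which model holds.

Section II gives the model and prior work. Section III presents the policy and the theorems. Section IV constructs the hardest trees, and Section V concludes. The remaining proofs are in the appendices.

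## II. System Model and Preliminaries

### A. Problem Formulation

**Anomaly Detection:** There are $M\ge2$ processes. Exactly one of them, the target $x$, is anomalous.

**Hierarchical Sampling:** The processes are the leaves of a known rooted tree $\mathcal T$ in which every internal node has at least two children. We identify a node $v$ with its set of leaves and call $|v|$ its size. At each time, one node is sampled. Given the past, a sample from a node $v$ of size $s$ has density
$$
f_s(\cdot\mid\theta_0^{(s)})\ \text{ if }x\notin v,\qquad f_s(\cdot\mid\theta^{(s)})\ \text{ if }x\in v .
$$
The normal parameter $\theta_0^{(s)}$ is known. The anomalous parameter $\theta^{(s)}$ is an unknown member of a known set $\Theta^{(s)}$. We call $\theta=(\theta^{(s)})_{s\le M}$ a *model* and $(\theta,x)$ an *instance*. On a complete binary tree, this is the observation model of [1].

Let $H^2(f,f')=\frac12\int(\sqrt f-\sqrt{f'})^2$. The *profile* of a model is
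$$
n(s)=\max\Big\{2,\ 1\big/H^2\big(f_s(\cdot\mid\theta^{(s)}),f_s(\cdot\mid\theta_0^{(s)})\big)\Big\}.
$$
For $\beta>0$, let $\mathcal N_\beta$ be the set of finite profiles with $2\le n(1)\le M$ and
$$
n(s)\le n(s')\le (s'/s)^\beta\, n(s)\qquad\text{for all } s\le s'. \tag{1}
$$
For $\beta=\infty$ the second inequality is dropped. The condition $n(1)\le M$ keeps the final confirmation of a leaf from dominating the search. The Poisson traffic model mentioned above has quadratic growth, that is, $\beta=2$.

We use two assumptions on the families of distributions.

* **AS1 (Testability).** There is a constant $A\ge1$ with the following property. For each size $s$ and each *effort* $m\ge1$, there is a *basic test* on $\lceil Am\rceil$ samples. It is positive with probability at most $10^{-4}$ at a normal node. It is positive with probability at least $1-10^{-4}$ at an anomalous node whenever $m\ge n(s)$.
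* **AS2 (Richness).** For each $s$, every value $n(s)\in[2,\infty)$ is attained by some parameter in $\Theta^{(s)}$.

AS1 is assumed throughout. AS2 is used only for lower bounds on the price.

For finite parameter sets, AS1 holds with $A=O(\log(2\max_s|\Theta^{(s)}|))$. One compares the largest likelihood ratio with $10^4|\Theta^{(s)}|$, and Markov's inequality bounds both errors. For one-parameter exponential families it holds with an absolute $A$, by combining the two one-sided uniformly most powerful tests. Gaussian observations with an unknown increase in mean satisfy both assumptions, as do exponential observations with an unknown increase in rate.

**Search Policy:** A policy $\Gamma$ consists of a possibly randomized sampling rule, a stopping time $\tau$, and a decision. It is *$\delta$-correct* for $\theta$ if, for every target, it stops almost surely and errs with probability at most $\delta$. Its sample complexity under the uniform prior is
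$$
Q(\Gamma,\theta)=\frac1M\sum_x \mathbb E_{\theta,x}[\tau].
$$

**Aim:** Fix $\delta\in(0,1/10]$. Let $Q^*(\theta)$ be the infimum of $Q(\Gamma,\theta)$ over policies that are $\delta$-correct for $\theta$. These *informed* policies may depend on $\theta$. The *price of composite hypotheses* is
$$
\rho(\mathcal T,\beta)=\inf_\Gamma\ \sup_{\theta}\ \frac{Q(\Gamma,\theta)}{Q^*(\theta)} .
$$
Here $\theta$ ranges over the models with profile in $\mathcal N_\beta$, and $\Gamma$ must be $\delta$-correct for all of them. Let $\rho^*(M,\beta)$ be the largest price of a tree with at most $M$ leaves.

We put $\ell=1+\log_2M$. We write $a\lesssim b$ if $a/b$ is at most a fixed power of $\ell$ times a constant depending only on $A$ and $\delta$. We write $a\approx b$ if both $a\lesssim b$ and $b\lesssim a$.

### B. Related Literature

The closest work is HDS [1]. The policy of Vakili et al. [4] also handles unknown distributions on a tree, and is order optimal when the gaps between the means and given thresholds are bounded below. Gafni et al. [5] use a nonparametric local test. Hemo et al. [6] treat composite hypotheses without aggregation.

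Loss of information under aggregation has been studied for known models. Wang et al. [3] give sufficient conditions for sublinear search with decaying Bernoulli signals. Kaspi et al. [7] and Chiu and Javidi [8] study search under a known size-dependent noise level. For arbitrary trees, there is an algorithmic literature on noiseless search with known nonuniform query costs; see [9], [10]. To our knowledge, no earlier work determines the cost of an unknown model on general trees, or shows that it can exceed every power of $\log M$.

Several of our tools have precedents. The policy uses the heavy paths of Sleator and Tarjan [11], and time sharing with doubling in the manner of Levin [12]. Lemma 1 is a sequential Hellinger version of Aaronson's relational adversary argument [13]. The quantity (3) plays the role that sparsest cuts play in Dasgupta's analysis of hierarchical clustering [14]. The square root in Lemma 2 comes from a balancing argument of the kind used for universal set cover [15]. The count of profiles in Appendix D is a standard metric entropy estimate [16].

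## III. Weighted Sweep Search

We describe the Weighted Sweep Search (WSS) policy in Subsection III-A and show in Subsection III-B that it is nearly optimal on every tree. Subsection III-C determines the worst price, and Subsection III-D discusses the results.

### A. Algorithm Design

**Rationale:** A negative test is inconclusive when the profile is unknown. A positive test is reliable, and by (1) a budget that suffices for a node also suffices for its descendants. WSS therefore spreads its budget over many nodes until one tests positive, and then descends from that node.

For each internal node $z$, fix a largest child and call it *heavy*. The other children are *light*. The *heavy path* from a node follows heavy children down to a leaf.

The search passes through sets of nodes called *zones*. The first zone $F_0$ consists of all nodes. For each internal node $z$, the zone $F_z$ consists of the light children of $z$ and their descendants. Let $X_F$ be the set of leaves in a zone $F$. We use two facts:

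* Each leaf belongs to at most $\ell$ zones, because a light child has at most half the size of its parent.
* A node outside $F$ either contains $X_F$ or is disjoint from it.

The policy is specified by *weights* $w=(w_F)$, where $w_F(v)\ge0$ and $\sum_{v\in F}w_F(v)\le1$ for each zone $F$.

**Internal Test:** To test a node with effort $m$, run $\lceil\ell\rceil$ basic tests of effort $m$ on fresh samples. The result is positive if more than half of them are positive.

**Leaf Test:** Each leaf has a *confirmation rule*. This is a stopping time on samples of that leaf which is finite with probability at most $\delta/M$ under the normal distribution. Let $Q_{\rm leaf}(\theta)$ be its mean under the anomalous distribution.

A leaf test with effort $t$ repeats the basic test of effort $t$. It gives up as soon as at least half of the results in this visit are negative. All of its samples are passed to the confirmation rule of the leaf, which keeps its state between visits. If that rule stops, the search ends and the leaf is declared anomalous.

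> **Algorithm 1: WSS with weights $w$**
>
> For $t=1,2,4,\dots$, run the following round, starting with $F=F_0$.
>
> 1. Test each $v\in F$ that has $t\,w_F(v)\ge1$, with effort $t\,w_F(v)$. If no node is positive, end the round.
> 2. Take a positive node of least size. Find the last positive node $z$ on its heavy path by binary search, using effort $t$.
> 3. If $z$ is internal, set $F=F_z$ and return to step 1. Otherwise run the leaf test on $z$ with effort $t$, and end the round if it gives up.

### B. Performance Analysis

For $x\in X_F$, define the budget needed in zone $F$, and the average of these budgets, by
$$
t_F(n,x)=\min_{v\in F:\,x\in v}\frac{n(|v|)}{w_F(v)},\qquad C(w,n)=\frac1M\sum_F\sum_{x\in X_F}t_F(n,x). \tag{2}
$$
Division by zero gives $+\infty$.

**Theorem 1.** *Let $\theta$ have a nondecreasing profile $n$, with $C(w,n)$ and $Q_{\rm leaf}(\theta)$ finite. Then WSS is $\delta$-correct for $\theta$, and*
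$$
Q(\mathrm{WSS},\theta)\le BA\ell^3\,C(w,n)+Q_{\rm leaf}(\theta),
$$
*where $B$ is an absolute constant. One confirmation rule gives $Q_{\rm leaf}=O(A\,n(1)\log(M/\delta))$ for all models with $n(1)\le M$. If $\Theta^{(1)}$ is finite and the leaf log-likelihood ratios have finite variance, another gives*
$$
Q_{\rm leaf}\le \frac{\log(M|\Theta^{(1)}|/\delta)}{D(\theta^{(1)}\|\theta_0^{(1)})}+O(1),
$$
*where $D$ is the Kullback–Leibler divergence and the last term depends only on the leaf distributions.*

The proof is in Appendix A. The second rule retains, on every tree, the coefficient of $\log(1/\delta)$ achieved by HDS. We use the first rule from now on, so that $Q(\mathrm{WSS},\theta)\lesssim C(w,n)$.

All our lower bounds come from the next lemma. For an instance $I=(\theta,x)$ with profile $n$, and a given policy, put
$$
h_I(v)=\frac{\mathbf 1\{x\in v\}}{n(|v|)},\qquad T(I)=\mathbb E_I[\tau]+n(1).
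$$

**Lemma 1.** *Let $F$ be a zone. Let $\nu$ be a finitely supported distribution on instances that have their targets in $X_F$ and agree on the distribution of every node outside $F$. Any policy that is $\delta$-correct for their models satisfies*
$$
\mathbb E_\nu[T(I)]\cdot\max_{v\in F}\mathbb E_\nu[h_I(v)]\ge\frac1{100}.
$$
*Moreover, $Q^*(\theta)\ge n(1)/100$ for every model with a nondecreasing profile.*

The lemma suggests looking for large sets of leaves that no node covers cheaply. Define
$$
\sigma_F(n)=\max_{\emptyset\ne Y\subseteq X_F}|Y|^2\min_{v\in F}\frac{n(|v|)}{|v\cap Y|},\qquad \sigma(n)=\frac1M\sum_F\sigma_F(n). \tag{3}
$$

**Theorem 2.** *For every tree and every model with profile $n\in\mathcal N_\infty$,*
$$
Q^*(\theta)\approx\sigma(n)\approx\inf_wC(w,n).
$$

*Proof outline.* Lemma 1, with a target uniform on $Y$, gives $\sigma\lesssim Q^*$. Theorem 1 gives $Q^*\lesssim\inf_wC$. For the remaining inequality, we construct weights that serve half of any given set of leaves, and repeat on the other half. Appendix B gives the details and proves Lemma 1. ∎

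**Theorem 3.** *Under AS2, for every tree and every $\beta\in(0,\infty]$,*
$$
\rho(\mathcal T,\beta)\approx\inf_w\ \sup_{n\in\mathcal N_\beta}\frac{C(w,n)}{\sigma(n)} .
$$
*The upper bound is achieved by WSS and does not need AS2.*

*Proof outline.* The upper bound follows from Theorems 1 and 2. For the lower bound, we convert an arbitrary policy into weights by applying the minimax theorem to Lemma 1. Appendix C gives the details. ∎

Thus, on every tree, WSS with suitable fixed weights is within a polylogarithmic factor of the best possible ratio. Estimating the model during the search cannot improve the ratio by more than this.

### C. The Worst Tree

The following is our main result.

**Theorem 4.** *Under AS2:*

*(a) If $\beta\le1$, then $\rho^*(M,\beta)\approx1$.*

*(b) For each fixed $\beta_0>1$ and all large $M$, uniformly over $\beta_0\le\beta\le M$,*
$$
\log\rho^*(M,\beta)=\Theta\big(\sqrt{\log M\,\log\beta}\big).
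$$
*For fixed $\beta>1$, this remains true if only binary trees are allowed.*

*(c) $\rho^*(M,\infty)\approx M^{1/4}$.*

*The upper bounds are achieved by WSS and do not need AS2.*

*Proof outline.* The lower bound in (a) is trivial, and those in (b) and (c) are proved in Section IV. The upper bounds are proved in Appendix D. Roughly, a leaf is *safe* if every profile that makes it hard to find also makes the informed search hard, up to a factor $\kappa$. If half of every set of leaves is safe, the price is at most about $\sqrt\kappa$. Monotonicity alone gives $\kappa=8\sqrt M$. Under polynomial growth, many leaves must have nearly the same worst profile, which gives a much smaller $\kappa$. ∎

### D. Discussion

**The conjecture of [1].** Suppose that $n(M)/n(1)\le R$. Comparing $n$ with a constant profile shows that the weights from Theorem 4(a) give $Q(\mathrm{WSS},\theta)\lesssim R\,Q^*(\theta)$. So, for uniformly informative aggregates, optimal performance extends to arbitrary trees up to logarithmic factors. Parts (b) and (c) show that no such extension holds uniformly over models once aggregation can dilute the anomaly faster than linearly. This applies to every policy, including any modification of HDS.

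**Balanced trees.** On the complete binary tree, take $w_F(v)=|v|/(\ell|X_F|)$. Choosing $Y=X_F$ in (3) gives $C(w,n)\le\ell\sigma(n)$. The large prices in Theorem 4 therefore cannot be seen on that tree.

**Unknown $\beta$.** Averaging the weights for $\beta=1,2,4,\dots,M,\infty$ costs a factor $O(\ell)$. Hence one policy attains all the upper bounds in Theorem 4.

**Limitations.** Our bounds lose powers of $\log M$, so HDS has the sharper guarantee in its own setting. The constant in part (b) is not determined. Theorem 3 does not give an efficient way to compute the best weights for a given tree. We treat one target, a uniform prior, and known normal distributions.

## IV. Worst-Case Scenarios

This section proves the lower bounds in Theorem 4. Both constructions follow one scheme.

Let $\beta>1$, and partition the leaves into $g$ groups $G_a$. Let $Z_a$ be the set of sizes of the nodes that meet $G_a$. Define
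$$
n_a(s)=2\max_{z\in Z_a}\ z\min\{1,(s/z)^\beta\}. \tag{4}
$$
For $\beta=\infty$, this means $n_a(s)=2\max\{z\in Z_a:z\le s\}$. Then $n_a\in\mathcal N_\beta$ and $n_a(s)\le2s$, with equality for $s\in Z_a$. In particular, $n_a(1)=2$. By AS2, some model $\theta_a$ has profile $n_a$.

Draw a uniform target, and use the model $\theta_a$ of its group. Every node $v$ then has
$$
\mathbb E[h_I(v)]=\frac{|v|}{M}\cdot\frac1{2|v|}=\frac1{2M}.
$$
Lemma 1 with $F=F_0$ gives $\mathbb E[\tau]\ge M/50-2$. Also $\mathbb E[\tau]\le\sum_aQ(\Gamma,\theta_a)$. Hence every policy that is $\delta$-correct for all $g$ models satisfies
$$
\max_aQ(\Gamma,\theta_a)\ge\frac{M/50-2}{g}. \tag{5}
$$
To prove $\rho\gtrsim g$, it remains to show that $Q^*(\theta_a)\lesssim M/g^2$ for every $a$.

It suffices to give a noiseless procedure of that average cost, where asking whether $x\in v$ costs $n_a(|v|)$. Without repetitions, such a procedure asks at most $2M$ questions and costs at most $4M^2$. A majority of $O(\log(M/\delta))$ basic tests answers each question with error probability at most $\delta/(8M^3)$. The resulting policy is $\delta$-correct, and runs containing an error add at most $1$ to the expected cost of the questions.

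**Scenario 1: Monotone Dilution ($\beta=\infty$)**

Let $g\ge2$ and $K=g^2$. Take disjoint nodes $v_1,\dots,v_K$, where $v_i$ has $2K-i$ children, all of them leaves. Add the nested nodes $P_i=v_1\cup\dots\cup v_i$, with root $P_K$. Then $g^4\le M\le2g^4$. For $a=1,\dots,g$, let $G_a$ be the union of the $v_i$ with $(a-1)g<i\le ag$.

The sizes $|P_i|$ increase with $i$, while the sizes $|v_i|$ decrease. Under $n_a$ this has two consequences:

* For $i\le(a-1)g$, the node $P_i$ is smaller than every $P_j$ that meets $G_a$. It costs at most $4K$.
* For $i>ag$, the node $v_i$ is smaller than every internal node that meets $G_a$. It costs $2$.

If $a>1$, the informed procedure first asks about $P_{(a-1)g}$. After a positive answer, it finds the $v_i$ containing the target by binary search on the smaller $P_i$, and scans its leaves. This costs $O(K\log K)$.

Otherwise it asks about each $v_i$ with $i>ag$, and scans the leaves of a positive one. This costs $O(K)$. If none is positive, it scans $G_a$ at cost $O(gK)$. This last case occurs for at most a fraction $2/g$ of the targets.

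The average cost is $O(K\log K)\lesssim M/g^2$. By (5), $\rho\gtrsim g$. Choosing the largest $g$ that the allowed number of leaves permits proves the lower bound in Theorem 4(c).

**Scenario 2: Polynomial Dilution ($1<\beta<\infty$)**

For an integer $r\ge1$, put
$$
b=\lceil\beta\rceil,\quad g=b^r,\quad \Delta=2\log_2g,\quad \lambda=\frac{\Delta}{\beta-1},\quad d=2b\lambda+\Delta .
$$
Index the groups by the $g$ vectors $a\in\{0,\dots,b-1\}^{2r}$ that satisfy $a_{2j-1}+a_{2j}=b-1$ for all $j$. For any two distinct indices $a$ and $a'$, some coordinate has $a'_i<a_i$.

Let $u_i(a)=id+2\lambda a_i$. Set $s_0(a)=1$. For $1\le i\le2r$, let $s_i(a)$ be the least multiple of $s_{i-1}(a)$ that is at least $2^{u_i(a)}$. We claim that
$$
2^{u_i(a)}\le s_i(a)\le2^{u_i(a)+\lambda}\le2^{(i+1)d-\Delta}. \tag{6}
$$
By induction, $s_{i-1}(a)\le2^{id-\Delta}$, which also holds for $i=1$. Hence $s_i(a)\le2^{u_i(a)}(1+2^{-\Delta})$. Since $\lambda\ge2/b$ and $2^{-\Delta}\le b^{-2}$, we have $1+2^{-\Delta}\le2^\lambda$. The last inequality in (6) follows from $a_i\le b-1$.

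Let $S=2^{(2r+1)d}$. Group $G_a$ consists of nodes of size $s_{2r}(a)$, enough of them to have between $S$ and $2S$ leaves in total. Within this group, each node of size $s_i(a)$ splits into children of size $s_{i-1}(a)$. The top nodes of all groups are the children of the root. Thus $gS\le M\le2gS$. By (6), every node other than the root has size at most $S/g^2$.

Fix $a$ and $a'\ne a$. Choose $i$ with $a'_i<a_i$, and let $s=s_i(a')$. By (6),
$$
s_{i-1}(a)\le2^{-\Delta}s\qquad\text{and}\qquad s_i(a)\ge2^\lambda s .
$$
No element of $Z_a$ lies strictly between $s_{i-1}(a)$ and $s_i(a)$. Therefore (4) gives
$$
\frac{n_a(s)}{2s}=\max_{z\in Z_a}\min\Big\{\frac zs,\Big(\frac sz\Big)^{\beta-1}\Big\}\le2^{-\Delta}=g^{-2}.
$$

The informed procedure asks about all nodes of this size in $G_{a'}$, for each $a'\ne a$. The total cost is at most $2M/g^2$. If a node is positive, it scans that node's leaves at cost at most $2S/g^2$. Otherwise it scans $G_a$ at cost at most $4M/g$, which occurs for at most a fraction $2/g$ of the targets. The average cost is $O(M/g^2)$, so $\rho\gtrsim g$.

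For $\beta\ge\beta_0$, this tree has $\log M\le c_0r^2\log b$, where $c_0$ depends only on $\beta_0$. Now let $M$ denote the allowed number of leaves. If $\log M\ge c_0\log b$, the largest admissible $r$ gives
$$
\log g=r\log b=\Omega\big(\sqrt{\log M\log\beta}\big).
$$
If instead $\log M<c_0\log b$ and $\beta\le M$, apply the construction with the smaller exponent $\lfloor M^{1/c_0}\rfloor$. The price is nondecreasing in $\beta$, so the same bound follows.

*Binary trees.* Replace each node that has more than two children by the chain of unions of its first $2,3,\dots$ children. Keep the profiles $n_a$ as they were. All the old nodes remain, so the informed procedure is unchanged.

Call a new node *low* if its size is less than $1/(4r+2)$ times that of the node it refines. There are $2r+1$ layers of old internal nodes, and the low nodes in each chain are nested. Hence at least $M/2$ leaves lie in no low node. If $v$ contains such a leaf of $G_a$, then $z/(4r+2)\le|v|\le z$ for some $z\in Z_a$. By (4), $n_a(|v|)\ge2|v|(4r+2)^{1-\beta}$.

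Drawing the target uniformly from these leaves weakens the leading term in (5) by a factor $O((4r+2)^{\beta-1})$. For fixed $\beta$ this factor is polylogarithmic. This completes the lower bound in Theorem 4(b).

## V. Conclusions

For every tree, we determined the cost of not knowing the anomalous distribution up to logarithmic factors, and showed that a policy with fixed sampling weights attains it. The cost is polylogarithmic on all trees exactly when aggregation is known to dilute the anomaly at most linearly. Under faster polynomial dilution it reaches $\exp\Theta(\sqrt{\log M\log\beta})$, and under monotonicity alone it reaches $M^{1/4}$ up to logarithmic factors.

## Appendix A: Proof of Theorem 1

Consider $j$ independent tests, each wrong with probability at most $10^{-4}$. The probability that at least half are wrong is at most
$$
2^j(10^{-4})^{j/2}=50^{-j}. \tag{7}
$$

**Step 1: The cost of a round.** The largest node size in the current zone at least halves with each change of zone. A round therefore visits at most $\ell$ zones. Each visit uses at most $2M+\ell\le3M$ internal tests, with total effort at most $t+\ell t$. So the internal tests of a round use $O(A\ell^3t)$ samples. By (7), a leaf test at a normal leaf uses $O(At)$ samples in expectation.

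**Step 2: The number of rounds.** Let $t^*=\max_Ft_F(n,x)$, taken over the zones containing $x$. Note that $t^*\ge n(1)$. Consider a round with $t\ge t^*$.

Call an internal test *faulty* if it is positive at a normal node, or negative at an anomalous node $v$ tested with effort at least $n(|v|)$. By (7), the round contains a faulty test with probability at most $3M\ell\,50^{-\ell}\le1/16$.

Suppose that no test is faulty and that $x\in X_F$ for the current zone $F$. A node attaining the minimum in (2) tests positive, and every positive node contains $x$. The least positive node $v$ is therefore contained in that minimizer, so $n(|v|)\le t$. By monotonicity, all tests on the heavy path from $v$ are correct. Thus $z$ is the last node on this path that contains $x$, and either $z=\{x\}$ or $x\in X_{F_z}$.

By induction the round reaches $x$. By (7), the leaf test there gives up with probability at most $1/49$. If it does not give up, the confirmation rule stops almost surely. Each round with $t\ge t^*$ therefore ends the search with conditional probability at least $7/8$. Since the budgets double, the expected sum of the budgets of all rounds is $O(t^*)$.

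**Step 3: The total cost and the error.** The samples passed to each confirmation rule form an i.i.d. sequence. The leaf tests at $x$ therefore use at most $Q_{\rm leaf}$ samples in expectation, over all rounds together. All other tests use $O(A\ell^3t^*)$. Bounding $t^*$ by $\sum_Ft_F(n,x)$ and averaging over $x$ proves the bound on $Q$. A union bound over the normal leaves shows that the error probability is at most $\delta$.

**Step 4: The confirmation rules.** For the first rule, at stage $i=1,2,\dots$ run $\lceil\log_2(2Mi^2/\delta)\rceil$ basic tests of effort $2^i$. Stop if more than half are positive. By (7), at a normal leaf the rule ever stops with probability at most $\sum_i\delta/(2Mi^2)\le\delta/M$. At the target, each stage with $2^i\ge n(1)$ stops with probability at least $49/50$. This gives the stated mean.

For the second rule, stop when the average over $\Theta^{(1)}$ of the likelihood ratios reaches $M/\delta$. Under the normal distribution this average is a nonnegative supermartingale starting at $1$, so it reaches that level with probability at most $\delta/M$. At the target, the rule has stopped once the true log-likelihood ratio reaches $\log(M|\Theta^{(1)}|/\delta)$.

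Lorden's inequality [17] states that a random walk with i.i.d. increments $\xi$ of positive mean has expected overshoot at most $\mathbb E[(\xi^+)^2]/\mathbb E[\xi]$ over any nonnegative level. Wald's identity now gives the claim. ∎

## Appendix B: Proofs of Lemma 1 and Theorem 2

**Step 1: Proof of Lemma 1.** We may assume that the expected stopping times are finite. Let $N_v$ be the number of samples taken from $v$. Let $I$ and $J$ be instances with different targets that agree outside $F$. We first show that
$$
\sum_{v\in F}\big(h_I(v)\,\mathbb E_J[N_v]+h_J(v)\,\mathbb E_I[N_v]\big)\ge\frac1{50}. \tag{8}
$$

Give $I$ and $J$ prior probability $1/2$ each, and let $q_t$ be the posterior probability of $I$. This is a bounded martingale. Suppose that its current value is $q$ and that the next sample comes from $v$, with densities $f_I$ and $f_J$. The conditional variance of its increment is
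$$
q^2(1-q)^2\int\frac{(f_I-f_J)^2}{qf_I+(1-q)f_J}\le\min\{q,1-q\}\int\frac{(f_I-f_J)^2}{f_I+f_J}\le4\min\{q,1-q\}\,H^2(f_I,f_J).
$$
It is zero when $v\notin F$.

The squared Hellinger distance from $f_I$ to the normal density is at most $2h_I(v)$, and likewise for $J$. The triangle inequality gives $H^2(f_I,f_J)\le4(h_I(v)+h_J(v))$. So the conditional variance is at most
$$
16\big[(1-q)h_I(v)+q\,h_J(v)\big].
$$
For an event $E$ determined before the sample is drawn, $\mathbb E[q\mathbf 1_E]=\frac12\mathbb P_I(E)$ and $\mathbb E[(1-q)\mathbf 1_E]=\frac12\mathbb P_J(E)$. Summing over time, $\mathbb E[(q_\tau-\frac12)^2]$ is at most $8$ times the left side of (8).

Correctness gives $\mathbb E[\min\{q_\tau,1-q_\tau\}]\le1/10$. By Jensen's inequality, $\mathbb E[(q_\tau-\frac12)^2]\ge0.16$. This proves (8).

Now, for each instance $I=(\theta,x)$, add its value $n(1)$ to $\mathbb E_I[N_{\{x\}}]$. The modified counts sum to $T(I)$. With these counts, (8) also holds when $I$ and $J$ have the same target, because that leaf contributes at least a positive number plus its reciprocal. Averaging over independent $I,J\sim\nu$ proves the first claim of the lemma.

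For the second claim, apply (8) with $F=F_0$ to one model and two targets $x\ne y$. Since $h_I,h_J\le1/n(1)$, we get $\mathbb E_{\theta,x}[\tau]+\mathbb E_{\theta,y}[\tau]\ge n(1)/50$. Averaging over pairs finishes the proof. ∎

**Step 2: The lower bound on $Q^*$.** Fix $\theta$, a policy $\Gamma$ that is $\delta$-correct for it, and a nonempty $Y\subseteq X_F$. Lemma 1 with the target uniform on $Y$ gives
$$
|Y|^2\min_{v\in F}\frac{n(|v|)}{|v\cap Y|}\le100\sum_{x\in Y}T(\theta,x).
$$
Each leaf lies in at most $\ell$ zones, so $\sigma(n)\le100\ell\,(Q(\Gamma,\theta)+n(1))$. Since $n(1)\le100Q^*(\theta)$, we obtain $\sigma(n)\lesssim Q^*(\theta)$.

**Step 3: A construction of weights.** Fix a zone $F$. All nodes in this step belong to $F$. Let $U\subseteq X_F$ have $N\ge1$ elements.

Perform the following marking separately for each power of two $k\le N$. Process the nodes in order of increasing size. Mark a node if it contains at least $k$ leaves of $U$ that lie in no previously marked node. At most $N/k$ nodes are marked.

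Let $\omega_U(v)$ be the sum of the values $k$ for which $v$ is marked. Then $\sum_v\omega_U(v)\le\ell N$ and $\omega_U(v)\le2N$. Also $\omega_U(\{x\})\ge1$ for $x\in U$. The marking has the following property.

> **(P)** If $R\subseteq U$ and $v$ meets $R$, then some node $v'\subseteq v$ meets $R$ and has $\omega_U(v')\ge|v\cap R|/2$.

To see this, let $k$ be the largest power of two not exceeding $|v\cap R|$. After $v$ is processed for this $k$, fewer than $k$ leaves of $U\cap v$ lie outside the marked nodes contained in $v$. So one of these marked nodes meets $R$.

For $x\in U$ and a nondecreasing profile $n$, define
$$
\gamma_U(n,x)=\min_{v\ni x}\frac{n(|v|)}{\omega_U(v)} .
$$
Let $R\subseteq U$ be nonempty, and let $\gamma$ be the minimum of $\gamma_U(n,\cdot)$ over $R$. By (P), every $v$ that meets $R$ has $n(|v|)\ge n(|v'|)\ge\gamma|v\cap R|/2$. Taking $Y=R$ in (3) gives
$$
\min_{x\in R}\gamma_U(n,x)\le\frac{2\sigma_F(n)}{|R|^2}. \tag{9}
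$$

Given a set $\mathcal N$ of nondecreasing profiles and a number $\kappa>0$, call $x\in U$ *safe in $U$* if
$$
\gamma_U(n,x)\,|U|^2\le\kappa\,\sigma_F(n)\qquad\text{for all }n\in\mathcal N .
$$

**Lemma 2.** *Suppose that at least half of the leaves of every nonempty $U\subseteq X_F$ are safe in $U$. Then there are weights $w_F$ such that, for all $n\in\mathcal N$,*
$$
\sum_{x\in X_F}t_F(n,x)\le3\ell^3\sqrt\kappa\,\sigma_F(n).
$$

*Proof.* By (9), the $j$th largest value of $\gamma_U(n,\cdot)$ on $U$ is at most $2\sigma_F(n)/j^2$. With $N=|U|$, it follows that
$$
N\sum_{x\text{ safe in }U}\gamma_U(n,x)\le N\sigma_F(n)\int_0^\infty\min\Big\{\frac\kappa{N^2},\frac2{y^2}\Big\}dy=2\sqrt{2\kappa}\,\sigma_F(n). \tag{10}
$$
Let $U_1=X_F$, and let $U_{i+1}$ consist of the leaves of $U_i$ that are not safe in $U_i$. At most $\ell$ of these sets are nonempty. Summing over the nonempty ones, set
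$$
w_F=\sum_i\frac{\omega_{U_i}}{\ell^2|U_i|}.
$$
The total weight is at most $1$. A leaf $x\in U_i$ has $t_F(n,x)\le\ell^2|U_i|\,\gamma_{U_i}(n,x)$. Every leaf is safe in some $U_i$, so summing (10) over $i$ proves the lemma. ∎

**Step 4: The upper bound on $Q^*$.** Take $\mathcal N=\{n\}$. For $j\ge N/2$, the $j$th largest value of $\gamma_U(n,\cdot)$ is at most $8\sigma_F(n)/N^2$. So Lemma 2 applies in every zone with $\kappa=8$. Together with Step 2 and Theorem 1, this gives
$$
\sigma(n)\lesssim Q^*(\theta)\lesssim\inf_wC(w,n)\lesssim\sigma(n).\qquad∎
$$

## Appendix C: Proof of Theorem 3

Only the lower bound remains. Let $\Gamma$ be $\delta$-correct on the class, with $Q(\Gamma,\theta)\le\rho\,Q^*(\theta)$ for every model in it. We construct weights with $C(w,n)\lesssim\rho\,\sigma(n)$ for all $n\in\mathcal N_\beta$.

By AS2, fix one parameter for each size and each value in $[2,\infty)$. Each profile $n$ then determines a model. We write $T(n,x)$ for the value of $T$ under $\Gamma$ on that model with target $x$.

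**Step 1: Make the models agree outside a zone.** For $F=F_z$, let $s_F$ be the largest power of two not exceeding $|z|$. Nodes of $F$ are smaller than $s_F$, and nodes outside $F$ that meet $X_F$ have size at least $s_F$. For $F=F_0$, put $s_F=\infty$ and $n(\infty)=\infty$.

Given $n\in\mathcal N_\beta$, define its *cap* $\mu$ to be the largest power of two not exceeding $\min\{n(s_F),M^3\}$. Put $n^F=\min\{n,\mu\}$. Then $n^F\in\mathcal N_\beta$, and $n^F(s)=\mu$ for $s\ge s_F$. Also
$$
n^F(|v|)\ge\tfrac12\min\{n(|v|),M^3\}\qquad\text{for }v\in F. \tag{11}
$$
As $F$ varies, at most $\ell+1$ different profiles $n^F$ occur.

**Step 2: Apply the minimax theorem.** Fix $F$ and powers of two $\mu,t\in[2,M^3]$. Let $\mathcal I$ be the set of instances $(n^F,x)$ such that $n\in\mathcal N_\beta$ has cap $\mu$, $x\in X_F$, and $T(n^F,x)\le t$. These instances agree outside $F$.

By Lemma 1, every finitely supported $\nu$ on $\mathcal I$ has $\max_{v\in F}\mathbb E_\nu[h_I(v)]\ge1/(100t)$. Apply the minimax theorem to the finite subsets of $\mathcal I$, and then use compactness of the simplex. This gives a probability vector $p$ on $F$ such that
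$$
\sum_{v\in F:\,x\in v}\frac{p(v)}{n^F(|v|)}\ge\frac1{100t}\qquad\text{for all }(n^F,x)\in\mathcal I .
$$
Group the terms by the interval $(k/2,k]$ that contains $n^F(|v|)$, for $k=2,4,\dots,\mu$. There are at most $3\ell$ groups. For each instance, therefore, some $k$ makes the set
$$
\{v\in F:\ x\in v,\ n^F(|v|)\le k\} \tag{12}
$$
have $p$-mass at least $k/(600\ell t)$. By monotonicity, this set is a path going upward from a leaf.

**Step 3: Concentrate the weights.** For each $k$, consider all upward paths in $F$ that start at a leaf and have $p$-mass at least $k/(600\ell t)$. Among those containing no selected node, choose one whose top node has least size, and select that top node. Repeat until every such path contains a selected node.

A later chosen path that met an earlier one would pass through the earlier top node. The chosen paths are therefore disjoint, and at most $600\ell t/k$ nodes are selected.

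Give each selected node weight $k/t$, and add these weights over all $\mu$, $t$ and $k$. The total is $O(\ell^4)$. Divide by a factor $O(\ell^4)$ so that the total is at most $1/2$, and add $1/(2M)$ to each leaf of $F$. Call the result $w_F$. The leaf weights ensure that $t_F\le2M^2$ for every profile in $\mathcal N_\beta$.

For an instance in $\mathcal I$, the path (12) contains a selected node, so $t_F(n^F,x)=O(\ell^4t)$. If $T(n^F,x)\le M^3/2$, we can choose $t$ with $T(n^F,x)\le t<2T(n^F,x)$. Otherwise we use the bound $2M^2$. In both cases,
$$
t_F(n^F,x)\le O(\ell^4)\,T(n^F,x).
$$

**Step 4: Return to the original profile.** We claim that $t_F(n,x)\le2t_F(n^F,x)$. Let $v$ attain the minimum defining $t_F(n^F,x)$. If $n(|v|)\le M^3$, the claim follows from (11). Otherwise (11) gives $t_F(n^F,x)\ge M^3/2\ge M^2$, and the claim follows from $t_F(n,x)\le2M^2$.

Each leaf lies in at most $\ell$ zones, and there are at most $\ell+1$ profiles $n^F$. Therefore
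$$
C(w,n)\lesssim\max_F\frac1M\sum_xT(n^F,x)\lesssim\rho\max_F\sigma(n^F)\le\rho\,\sigma(n).
$$
The second step uses the assumption on $\Gamma$, the bound $n(1)\le100Q^*$, and Theorem 2. The last step uses $n^F\le n$. ∎

## Appendix D: Proof of the Upper Bounds in Theorem 4

By Theorems 1 and 2, it suffices to bound $\sum_{x\in X_F}t_F(n,x)/\sigma_F(n)$ in each zone $F$. All nodes below belong to $F$.

**Part (a).** Let $v_1,v_2,\dots$ be the maximal nodes of $F$, in order of nonincreasing size. Put $w_F(v_i)=1/(i\ell)$ and $Y_j=v_j\cup v_{j+1}\cup\cdots$. By monotonicity,
$$
\sum_{x\in X_F}t_F(n,x)\le\ell\sum_i i\,|v_i|\,n(|v_i|)\le\ell\sum_j n(|v_j|)\,|Y_j| .
$$
Every node meeting $Y_j$ has size at most $|v_j|$, and $n(s)/s$ is nonincreasing when $\beta\le1$. So (3) gives $\sigma_F(n)\ge|Y_j|^2n(|v_j|)/|v_j|$. The sum is therefore at most
$$
\ell\,\sigma_F(n)\sum_j\frac{|v_j|}{|Y_j|}\le\ell^2\sigma_F(n).
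$$

For the other two parts we verify the hypothesis of Lemma 2 with $\mathcal N=\mathcal N_\beta$. Fix $U\subseteq X_F$ with $|U|=N$. Suppose that the set $W$ of leaves that are not safe in $U$ has more than $N/2$ elements. In each case we find a safe leaf in $W$, which is a contradiction.

**Part (b).** Let $1<\beta\le M$, and put
$$
k=\Big\lceil\sqrt{\ell/\log_2(2\beta)}\Big\rceil,\quad d=\ell/k,\quad \Lambda=(e(\beta+2))^k,\quad \kappa=8\Lambda^24^d .
$$
Then $\log\kappa=O(\sqrt{\ell\log(2\beta)})$.

For each $x\in W$, choose a profile $n_x\in\mathcal N_\beta$ for which the safety inequality fails, and set
$$
\bar n_x=\min\big\{n_x/\gamma_U(n_x,x),\ 2M\big\}.
$$
This function satisfies (1), and $\bar n_x(|v|)\ge\omega_U(v)$ whenever $x\in v$. In particular, its values lie in $[1,2M]$.

Sort the sizes $s\le M$ into bins according to $\lfloor(\beta/d)\log_2s\rfloor$. There are $p\le\beta k+1$ nonempty bins. By (1), $\bar n_x$ varies by a factor of at most $2^d$ within each bin.

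The *signature* of $x$ lists the values $\lfloor d^{-1}\log_2\bar n_x(s)\rfloor$ at the least size $s$ of each bin. It is a nondecreasing sequence with values in $\{0,\dots,k\}$. There are at most $\binom{p+k}{k}\le\Lambda$ signatures. If $x$ and $y$ have the same signature, then $\bar n_y\le4^d\bar n_x$ at every size.

Some set $R\subseteq W$ with $|R|\ge N/(2\Lambda)$ has a common signature. Fix $x\in R$. For every $y\in R$ and every node $v\ni y$,
$$
\frac{n_x(|v|)}{\gamma_U(n_x,x)}\ge\bar n_x(|v|)\ge4^{-d}\,\bar n_y(|v|)\ge4^{-d}\omega_U(v).
$$
Thus $\gamma_U(n_x,y)\ge4^{-d}\gamma_U(n_x,x)$ for all $y\in R$. By (9),
$$
\gamma_U(n_x,x)\,N^2\le8\Lambda^24^d\,\sigma_F(n_x)=\kappa\,\sigma_F(n_x).
$$
This contradicts the choice of $n_x$. Lemma 2 now gives $\rho\lesssim\sqrt\kappa$, which is the upper bound in (b).

**Part (c).** Put $\kappa=8\sqrt M$. Call a node *large* if it contains more than $\sqrt N$ leaves of $W$.

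If there is no large node, choose any $x\in W$. Otherwise let $u$ be a large node of least size. By (P), some $u'\subseteq u$ meets $W$ and has $\omega_U(u')\ge\sqrt N/2$. Choose $x\in u'\cap W$.

Let $n$ be any nondecreasing profile, and write $\gamma=\gamma_U(n,x)$. Then $n(1)\ge\gamma$. A node $v$ that is not large therefore has
$$
n(|v|)\ge\gamma\ge\frac{\gamma\,|v\cap W|}{\sqrt N}.
$$
A large node $v$ has $|v|\ge|u|\ge|u'|$, so
$$
n(|v|)\ge n(|u'|)\ge\frac{\gamma\sqrt N}{2}\ge\frac{\gamma\,|v\cap W|}{2\sqrt N}.
$$
Taking $Y=W$ in (3) gives
$$
\sigma_F(n)\ge\frac{N^2}{4}\cdot\frac{\gamma}{2\sqrt N}\ge\frac{\gamma N^2}{\kappa}.
$$
The choice of $x$ did not depend on $n$, so $x$ is safe in $U$. This contradicts $x\in W$. Lemma 2 now gives $\rho\lesssim\sqrt\kappa\lesssim M^{1/4}$. ∎
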